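# Inverse Time Dependency in Sparse Multi-class Learning: A Characterization in the Inference-Oracle Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—Inverse time dependency means that a fixed accuracy is reached faster when more training data is available. For linear multi-class learning it has been argued from upper bounds on particular solvers, which leaves open whether the optimal training time falls at all. We study this optimal time for separable problems with class-dependent features and any number of classes, counting time as the number of argmax (inference) calls. Suppose the target has $s$ nonzero weights out of $D$ and the margin is $D^{-a}$. For fixed $s$, fixed $a\ge2$ and a fixed error of at most $1/4$, the optimal time with $N\ge C\log D$ examples is $\tilde\Theta(D\max\{1,D/N\}^{s-1})$. For $s\ge2$ it falls as a power of $N$ and then reaches a plateau. For an arbitrary family of allowed supports and a small enough margin, we bound the optimal time on both sides by covering numbers of the family. For $s=2$ and a quasi-polynomially small margin, nearly the same law holds with polynomially many classes. The lower bounds use no hardness assumption and apply to randomized and improper learners.**

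***Keywords*-multi-class learning; inverse dependency; sparse linear predictors; oracle complexity**

## I. Introduction

A larger training set is usually regarded as a computational burden. [1] argued that it can also be a computational resource, since the runtime bound of a stochastic SVM solver at fixed accuracy improves as the data grows. [2] extended the argument to multi-class logistic regression, SVM and perceptron. It also observed that the measured time eventually stops falling, and asked when inverse dependency really applies.

These analyses give upper bounds for particular solvers, and a better solver might be equally fast on the small training set. Moreover, [3] pointed out that the gain in the bound of [1] is only a constant factor. It posed the problem of finding natural learning tasks whose required runtime provably falls with the sample size. Most known answers use a hardness assumption, together with a specially built class [3]–[6] or noisy labels [7].

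We return to linear multi-class prediction without noise. The expensive step of the solvers in [2] is scoring the classes of one example, and we take this step as the unit of time. This is a common cost measure in structured prediction, and it allows us to bound all algorithms at once.

**Contributions** First, we determine the whole time-data curve of sparse separable predictors up to logarithmic factors. For fixed sparsity $s$ and an inverse-polynomial margin of at most $D^{-2}$, the optimal time is $D^s/N^{s-1}$ until $N\approx D$, and $D$ afterwards. Second, we treat every family of allowed supports. When the margin is small, the optimal time is governed by the number of blocks of about $N$ coordinates needed to cover the family. This holds up to a factor of about $N$ and a rescaling of $N$ given in Theorem 3. Third, the general lower bound uses exponentially many classes, but we show that polynomially many suffice when $s=2$ and the margin is quasi-polynomially small. Finally, the lower bounds cover the exact sub-gradients of perceptron and SVM. They also cover logistic gradients of precision $\tau$, at the cost of a factor $\tau/2$.

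## II. Preliminaries

We write $[D]=\{1,\dots,D\}$ and $v(A)=\sum_{j\in A}v_j$. The indicator vector of $A$ is $\mathbf 1_A$, and $e_j=\mathbf 1_{\{j\}}$.

### A. Linear Multi-class Prediction

We use class-dependent features, as in [8], [9]. An *instance* $x$ is a finite ordered set of vectors in $[-1,1]^D$, one for each class. Its *label* $y$ is one of these vectors. A weight vector $w$ predicts

$$h_w(x)=\arg\max_{z\in x}\langle w,z\rangle,$$

with ties going to the earliest class. The model of [2] is the special case in which class $k$ places the input in the $k$-th of $K$ blocks of coordinates.

### B. Supports and Margin

Let $\mathcal R$ be a family of at least two nonempty subsets of $[D]$, each of size at most $s$, and let $0<\gamma\le1$. A distribution of pairs $(x,y)$ is *separable* if some $w^*$ with $\|w^*\|_1\le1$, supported inside a member of $\mathcal R$, almost surely satisfies

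$$\langle w^*,y-z\rangle\ge\gamma\quad\text{for all }z\in x\setminus\{y\}.$$

### C. Training Time

A learner knows $\mathcal R$ and $\gamma$. It receives the labels $y_1,\dots,y_N$ of $N$ i.i.d. examples for free, and accesses the instances through *inference calls* with arbitrary $w\in\mathbb R^D$:

- A call on training example $i$ returns $h_w(x_i)$ and the best wrong class $h_w(x_i\setminus\{y_i\})$, if there is one. These give the perceptron and SVM sub-gradients in [2].
- A call on the independent test instance $x$ returns $h_w(x)$.

The learner may randomize and may output any vector as its prediction. Other computation is not charged.

Fix $0<\epsilon\le1/4$. The *optimal time* $T^*(N)$ is the least worst-case number of calls, for training and one prediction, of a learner with error probability at most $\epsilon$ on every separable distribution. Throughout,

$$L=\ln(6/\gamma),\qquad m=\lceil\epsilon N\rceil .$$

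## III. The Main Results

With $N$ examples, a convex method can learn about $\epsilon N$ weights. We therefore cover the allowed supports by blocks of this size and try the blocks in turn. More data permits larger blocks, and hence fewer of them. Define

$$\operatorname{cov}(n)=\min\{|\mathcal B|:\ |B|\le n\text{ for all }B\in\mathcal B,\text{ and every }R\in\mathcal R\text{ lies in some }B\in\mathcal B\}.$$

Alg.1 gives the resulting solver. It combines cutting-plane online learning [10] with the block enumeration that [11] used for sparse parities. Our main result is that, for small margins, no learner can do much better.

**Algorithm 1** Cover Solver

```
INPUT: N examples, a minimum cover by blocks of size at most n
for each block B do
    V ← { w supported in B : ‖w‖₁ < 2 }
    for t = 1, …, N do
        w_t ← centroid of V
        z ← h_{w_t}(x_t)
        if z ≠ y_t then V ← V ∩ { w : ⟨w, y_t − z⟩ > 0 }
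        if V is empty or B has made more than 3nL mistakes then
            go to the next block
    OUTPUT w_t for a uniformly random t, and halt
```

### A. Applications

We compute the covering numbers of three families.

- **Sparse weights:** $\mathcal R$ consists of all $s$-subsets. For $s\le n\le D$, split $[D]$ into $g=\lceil D/\lfloor n/s\rfloor\rceil\le4sD/n$ groups of size at most $\lfloor n/s\rfloor$. Unions of $s$ groups form a cover, so
$$\operatorname{cov}(n)\le\binom gs\le(11D/n)^s.\tag{1}$$

- **Pairwise interactions:** the weights are indexed by pairs of variables, and a support consists of all pairs among $k$ variables, with $k$ fixed. For $k^2\le n\le D$ we have $\operatorname{cov}(n)=\Theta((D/n)^{k/2})$. The upper bound is Eq.1 applied to sets of $\lfloor\sqrt n\rfloor$ variables. The lower bound holds because a graph with $n$ edges has $O(n^{k/2})$ cliques of size $k$, by the Kruskal–Katona theorem.

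- **Contiguous windows:** $\mathcal R$ consists of all intervals of a fixed length $s$. Overlapping intervals give $\operatorname{cov}(n)=O(D/n)$ for $2s\le n\le D$.

Fix $\epsilon$, take $\gamma=D^{-2}$, and let $N$ range from $C\log D$ to $D$. Up to logarithmic factors, the theorems below give time $D^s/N^{s-1}$ for the first family. For the second, the time lies between $(D/N)^{k/2}$ and $N(D/N)^{k/2}$. For the third it is $D$ throughout, so more data gives essentially no speed-up.

## IV. Analysis

We first isolate two properties that force a large training time. We then analyze Alg.1 and combine the two sides.

### A. Scarcity & Concealment

A hard instance consists of many wrong classes, called *decoys*, and one correct class. Let $Y\subset[-1,1]^D$ be a finite ordered set of decoys, let $R$ be a random member of $\mathcal R$, and let $0<\kappa\le1$. Let $F\subseteq[D]$ contain each coordinate independently with probability $p$. The correct class has the form

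$$y(F,\zeta)=\zeta\mathbf 1_{[D]\setminus F}-\kappa\mathbf 1_F,\qquad\zeta\in[\gamma,2\gamma].$$

We require two properties.

- **Scarcity:** every $z\in Y$ satisfies $\Pr_R[z(R)>0]\le\beta$.
- **Concealment:** for every $w\in\mathbb R^D$, with probability at least $1-\delta$ over $F$,
$$\langle w,y(F,\zeta)\rangle\le\max_{z\in Y}\langle w,z\rangle\quad\text{for all }\zeta\in[\gamma,2\gamma].$$

Scarcity says that seeing a decoy rules out few supports. Concealment says that a call on the test instance is unlikely to reveal its correct class.

**Lemma 1.** *Suppose both properties hold, with $\gamma\le1/2$ and $0\le p\le1/(40sm)$. Then*

$$T^*(N)\ge\frac1{2(\beta+\delta)},$$

*even if instances have at most $|Y|+1$ classes.*

*Proof:* Let $Y_R=\{z\in Y:z(R)\le0\}$, and define a distribution $P_R$ as follows. With probability $1-4\epsilon$ the example is trivial: its only class is the zero vector. Otherwise draw $F$ and a uniform $\zeta\in[\gamma,2\gamma]$, and set

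$$y=y(F\setminus R,\zeta),\qquad x=Y_R\cup\{y\},$$

with $y$ last in the order. Under $w^*=\mathbf 1_R/|R|$, the label scores $\zeta\ge\gamma$ and every other class scores at most zero. Thus $P_R$ is separable.

Consider a learner making at most $T<1/(2(\beta+\delta))$ calls. Draw $R$, draw the data from $P_R$, and condition on the test example being nontrivial. Write $(F_i,\zeta_i)$ for the parameters of the nontrivial training examples, and $(F,\zeta)$ for those of the test example.

We define a *reference run* with the same coins and the same trivial examples, stopped after $T$ calls. Its nontrivial labels are $y(F_i,\zeta_i)$. If its $t$-th call uses $w_t$, let $z_t=h_{w_t}(Y)$. A call on a nontrivial training example is answered as if $z_t$ were the best wrong class. A test call is answered by $z_t$. This run is independent of $(R,F,\zeta)$.

Consider three bad events.

1. $R$ meets $F$ or some $F_i$. This has probability at most $(4\epsilon N+1)sp\le1/8$.
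2. $z_t(R)>0$ for some $t$. By scarcity, this has probability at most $T\beta$.
3. $\langle w_t,y(F,\zeta)\rangle>\langle w_t,z_t\rangle$ for some $t$. By concealment, this has probability at most $T\delta$.

Suppose none occurs. Then the two runs receive the same labels. Each $z_t$ lies in $Y_R$, so it is the best decoy of the real instance. On the test instance it is also preferred to the correct class. By induction on the calls, the two runs coincide.

The reference output is independent of the continuous variable $\zeta$, which appears in the coordinates of the test label indexed by $R$. So the learner is correct outside the bad events with probability zero. Its conditional success probability is at most $1/8+T(\beta+\delta)<5/8$. Its error, averaged over $R$, exceeds $4\epsilon\cdot3/8>\epsilon$. ■

We now construct two sets of decoys.

**Theorem 1.**

*(a) Let $1\le r\le n$ be integers and let $\kappa=1$. For any distribution of $R$, there are at most $3^D$ decoys satisfying scarcity with*

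$$\beta=\max_{|J|\le r,\ |B|\le n}\Pr[R\subseteq B,\ R\cap J\ne\emptyset].\tag{2}$$

*They satisfy concealment with $\delta=e^{-pn/8}$ if $\gamma\le pr/(16sn)$. They satisfy it with $\delta=0$, for any $p$, if $n=D$ and $\gamma\le r/(4sD)$.*

*(b) Let $\mathcal R$ consist of all pairs and let $D\ge160$. Let $c\ge4$ and $1\le n\le D$ be integers, and suppose $\gamma\le(2D)^{-\lceil\log_2D\rceil-3}$. For a suitable $\kappa$ and distribution of $R$, there are fewer than $D^{4c+2}$ decoys satisfying both properties with*

$$\beta=20cn/D^{2-2/c},\qquad\delta=e^{-pn}.$$

*Proof of (a):* The decoys are

$$z_{J,B}=\tfrac1s\mathbf 1_J-\mathbf 1_{[D]\setminus B},\qquad J\subseteq B\subseteq[D],$$

where either $J=\emptyset$, or $|J|\le r$ and $|B|\le n$. We have $z_{J,B}(R)=|J\cap R|/s-|R\setminus B|$. This is positive only if $R\subseteq B$ and $R\cap J\ne\emptyset$, which proves scarcity.

For concealment, let $u$ be the positive part of $w$, and let $\nu$ be the $\ell_1$ norm of its negative part. The correct class scores at most

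$$\nu+2\gamma\|u\|_1-u(F).\tag{3}$$

The decoy with $J=\emptyset$ and $B=\operatorname{supp}u$ scores $\nu$. This settles the case $u=0$, so rescale $w$ to have $\|u\|_1=1$.

Let $B$ and $J$ hold the $n$ largest and the $r$ largest positive coordinates respectively, or all positive coordinates if there are fewer. Put $b=1-u(B)$. Then $u(J)\ge(r/n)(1-b)$.

If $b\le r/(4sn)$, then $z_{J,B}$ scores

$$\nu+u(J)/s-b\ \ge\ \nu+\frac r{2sn}\ \ge\ \nu+2\gamma,$$

which is at least Eq.3. When $n=D$ we have $b=0$, so this proves the claim with $\delta=0$.

Otherwise $b>r/(4sn)$, and hence $|B|=n$. Let $\theta=\min_{j\in B}u_j$ and $\tilde u_j=\min\{u_j,\theta\}$. Then $\tilde u(F)/\theta$ is a sum of independent variables in $[0,1]$, with mean $p(n+b/\theta)\ge pn$. By the Chernoff bound, it is at least half its mean except with probability $e^{-pn/8}$. In that case

$$u(F)\ge pb/2\ge pr/(8sn)\ge2\gamma,$$

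so Eq.3 is at most $\nu$. ■

*Proof of (b):* Take a random graph on $[D]$ with edge probability $q=D^{-2/c}/n$. For $v\le n$, the probability that some $v$ vertices span at least $cv$ edges is at most

$$D^v\left(\frac{evq}{2c}\right)^{cv}\le D^{-v}.$$

These probabilities sum to at most $1/(D-1)$. The expected number of edges is $\mu=qD(D-1)/2>6$. By Chebyshev's inequality, there are fewer than $\mu/2$ edges with probability at most $4/\mu<2/3$. Hence some graph has at least $D^{2-2/c}/(5n)$ edges, while every $v\le n$ of its vertices span at most $cv$ edges. Fix this graph, and let $R$ be a uniformly random edge.

Let $\Gamma(i)$ be the set of neighbors of $i$. The decoys are $0$, the vectors $-e_j$, and

$$e_i-\mathbf 1_{\Gamma(i)\setminus E},\qquad i\in[D],\quad E\subseteq\Gamma(i),\quad|E|\le4c.$$

There are fewer than $D^{4c+2}$ of them. The last kind has a positive sum only on edges $\{i,j\}$ with $j\in E$, and the other kinds never do. This proves scarcity.

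For concealment, put $\kappa=1/(2D)$, $H=\lceil\log_2D\rceil$ and $\lambda=\kappa^H$. The case $w=0$ is immediate, so assume $\|w\|_\infty=1$. Let $\nu=\max\{0,-\min_jw_j\}$. Since $2\gamma D\le\lambda\kappa^2$, the correct class scores at most

$$\lambda\kappa^2-\kappa w(F)\le\lambda\kappa^2+\nu/2.\tag{4}$$

If $\nu\ge\lambda\kappa$, this is at most $\nu$, the score of some decoy $-e_j$. Otherwise $\max_jw_j=1$. Define the nested nonempty sets $B_t=\{j:w_j\ge\kappa^t\}$ for $0\le t\le H$.

If $|B_H|\ge n$, then $F$ meets $B_H$ except with probability $e^{-pn}$. In that case $w(F)\ge\lambda-D\nu\ge\lambda/2$. The left side of Eq.4 is then at most zero, the score of the zero decoy.

If $|B_H|<n$, choose $t<H$ with $|B_{t+1}|\le2|B_t|$, which exists because $2^H\ge D$. The set $B_{t+1}$ spans at most $2c|B_t|$ edges, so some $i\in B_t$ has at most $4c$ neighbors in it. Let $E$ be these neighbors. The corresponding decoy scores at least

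$$\kappa^t-D\kappa^{t+1}=\kappa^t/2\ge\lambda,$$

which exceeds Eq.4. ■

### B. Convergence

We start with a form of the standard online-to-batch conversion [12].

**Lemma 2.** *Run $Q$ deterministic online learners on the same $N$ i.i.d. examples, allowing each to stop early based on what it has seen. Suppose that, almost surely, one of them finishes with at most $M$ mistakes. Select any such learner. Then a uniformly random one of its $N$ iterates has expected error at most $2(M+\ln Q)/N$.*

*Proof:* For a fixed learner, let $a_t$ be the population error of its $t$-th iterate, and let $\xi_t$ indicate a mistake on example $t$. Set both to zero after the learner stops. Given the past,

$$\mathbb E\,e^{-\xi_t}=1-(1-1/e)a_t\le e^{-a_t/2}.$$

Thus $Z=\sum_t(a_t/2-\xi_t)$ satisfies $\mathbb E\,e^Z\le1$. By Jensen's inequality, the expected maximum of $Z$ over the $Q$ learners is at most $\ln Q$. The selected learner therefore has $\mathbb E\sum_ta_t\le2(M+\ln Q)$. ■

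**Theorem 2.**

*(a) If $\epsilon N\ge12sL+4\ln|\mathcal R|$, then Alg.1 with $n=\lfloor\epsilon N/(12L)\rfloor$ has expected error at most $\epsilon$. It makes at most $N\operatorname{cov}(n)+1$ calls, including the prediction.*

*(b) Let*

$$M_0=\min\left\{3DL,\ \frac5\gamma\Big(\ln|\mathcal R|+s\ln\frac{9s}\gamma\Big)\right\}.$$

*If $N\ge2M_0/\epsilon$, then $T^*(N)\le\lceil2M_0/\epsilon\rceil+1$.*

*Proof:* Grünbaum's theorem [13] states that a halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume. At a mistake we have $\langle w_t,y_t-z\rangle\le0$. So the volume of $V$ is multiplied by at most $1-1/e\le e^{-1/3}$.

Consider a block $B$ containing the support of $w^*$. Every $w$ supported in $B$ with $\|w-w^*\|_1<\gamma/3$ has positive margin, and so stays in $V$. These vectors form a $(\gamma/6)^{|B|}$ fraction of the initial volume. Hence this block finishes with at most $3nL$ mistakes.

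Since $n\ge s$, we have $\operatorname{cov}(n)\le|\mathcal R|$. Lemma 2 bounds the error by $2(3nL+\ln|\mathcal R|)/N\le\epsilon$, which proves (a).

For (b), by Lemma 2 it suffices to give one online learner that makes one call per example and at most $M_0$ mistakes. The single block $[D]$ gives the bound $3DL$.

For the second bound, take as candidates all vectors of $\ell_1$ norm at most one that are supported inside a member of $\mathcal R$ and have entries in $(\gamma/4s)\mathbb Z$. There are at most $|\mathcal R|(9s/\gamma)^s$ of them. Rounding $w^*$ toward zero gives a candidate with margin at least $\gamma/2$.

Predict with the mean of the surviving candidates. After a mistake $z$, keep those with $\langle w,y-z\rangle\ge\gamma/2$. These inner products are at least $-2$ and have mean at most zero. So the surviving fraction is at most $4/(4+\gamma)\le1-\gamma/5$. The rounded target always survives, which gives the second bound. ■

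### C. Inverse Time Dependency

We first treat an arbitrary family of supports.

**Theorem 3.** *Suppose $\epsilon N\ge12sL+4\ln|\mathcal R|$ and $\gamma\le1/(640s^2m)$. Then*

$$\frac{\operatorname{cov}\big(\lceil320\,sm\ln|\mathcal R|\rceil\big)}{4(1+\ln|\mathcal R|)}\ \le\ T^*(N)\ \le\ N\operatorname{cov}\Big(\Big\lfloor\frac{\epsilon N}{12L}\Big\rfloor\Big)+1.\tag{5}$$

*Separately, if $\gamma\le1/(4s)$ and $\mathcal R$ has $\Delta$ pairwise disjoint members, then for every $N$,*

$$T^*(N)\ge\frac{\Delta}{2\lceil4sD\gamma\rceil}.\tag{6}$$

*Proof:* The upper bound is Theorem 2(a). For the lower bound in Eq.5, set $r=n=\lceil320sm\ln|\mathcal R|\rceil$ and $p=1/(40sm)$.

Let $\operatorname{cov}^*(n)\le|\mathcal R|$ be the fractional version of the covering number. By linear programming duality, some distribution of $R$ satisfies $\Pr[R\subseteq B]\le1/\operatorname{cov}^*(n)$ for all $|B|\le n$. Theorem 1(a) then gives both properties with

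$$\beta=1/\operatorname{cov}^*(n),\qquad\delta\le1/|\mathcal R|\le\beta.$$

Lemma 1 yields $T^*(N)\ge\operatorname{cov}^*(n)/4$. The greedy set-cover bound [14] states that $\operatorname{cov}(n)\le(1+\ln|\mathcal R|)\operatorname{cov}^*(n)$, and Eq.5 follows.

For Eq.6, let $R$ be uniform on the disjoint members, and take $n=D$, $p=0$ and $r=\lceil4sD\gamma\rceil$. Theorem 1(a) gives $\beta\le r/\Delta$ and $\delta=0$. Lemma 1 completes the proof. ■

Some restriction on the margin is necessary in Eq.5. By Theorem 2(b), the time is nearly linear in $1/\gamma$ once $\epsilon N$ exceeds $1/\gamma$ by a factor of order $\ln|\mathcal R|+s\ln(9s/\gamma)$.

For sparse weights, taking $r=1$ closes the factor $N$ between the two sides of Eq.5.

**Theorem 4.** *Let $\mathcal R$ consist of all $s$-subsets, with $D\ge4s$. If $\epsilon N\ge12sL+4s\ln D$, then*

$$T^*(N)\le\frac{264DL}{\epsilon}\max\Big\{1,\frac{264DL}{\epsilon N}\Big\}^{s-1}+1.$$

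*If $\gamma\le D^{-2}$, then for every $N\ge1$,*

$$T^*(N)\ge\frac D{4s}\max\Big\{1,\frac D{\lceil320s^2m\ln D\rceil}\Big\}^{s-1}.$$

*In particular, fix $s$, $\epsilon$ and $a\ge2$, and let $\gamma=D^{-a}$. There is a constant $C$ such that, for all $N\ge C\ln D$,*

$$T^*(N)=\tilde\Theta\big(D\max\{1,D/N\}^{s-1}\big),\tag{7}$$

*where $\tilde\Theta$ hides powers of $\ln D$.*

*Proof:* If $\epsilon N\le6DL$, apply Theorem 2(a) and Eq.1, using $\lfloor\epsilon N/(12L)\rfloor\ge\epsilon N/(24L)$. Otherwise apply Theorem 2(b). This proves the upper bound.

For the lower bound, let $n=\lceil320s^2m\ln D\rceil$. If $n>D$, use Eq.6 with $\Delta=\lfloor D/s\rfloor\ge D/(2s)$ and $\lceil4sD\gamma\rceil=1$.

If $n\le D$, take $R$ uniform, $r=1$ and $p=1/(40sm)$. Here $\ln D\ge2$, so $640s^2m\le n\le D$. Therefore $\gamma\le D^{-2}\le p/(16sn)$, and Theorem 1(a) applies. Eq.2 becomes

$$\beta=\binom{n-1}{s-1}\Big/\binom Ds\le\frac sD\Big(\frac nD\Big)^{s-1},$$

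and $\delta\le D^{-s}\le\beta$. Lemma 1 gives $T^*(N)\ge1/(4\beta)$. ■

The phenomenon does not require exponentially many classes.

**Theorem 5.** *Let $\mathcal R$ consist of all pairs and let $c\ge4$ be an integer. Suppose $\gamma\le(2D)^{-\lceil\log_2D\rceil-3}$ and $n=\lceil160m\ln D\rceil\le D$. Even if instances have at most $D^{4c+2}$ classes,*

$$T^*(N)\ge\frac{D^{2-2/c}}{80\,c\,n}.$$

*Proof:* The condition $n\le D$ implies $D\ge160$. Apply Theorem 1(b) with $p=1/(80m)$. Then $\delta\le D^{-2}\le\beta$, and Lemma 1 gives $T^*(N)\ge1/(4\beta)$. ■

At the largest margin allowed here we have $L=O(\ln^2D)$. For fixed $\epsilon$ and $N\ge C\ln^2D$, the upper bound of Theorem 4 is then still $\tilde O(D^2/N)$.

Finally, we add the third algorithm of [2]. A *logistic call* on a training example returns the loss $\ln\sum_{z\in x_i}e^{\langle w,z-y_i\rangle}$ and its gradient. Each returned number has an adversarial error of at most $\tau\in(0,1]$.

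**Corollary 1.** *If logistic calls are also allowed, the lower bounds in Theorems 3–5 hold after multiplication by $\tau/2$.*

*Proof:* In the reference run of Lemma 1, answer a logistic call on a nontrivial example with the values computed from all of $Y$ and the label. Let the real oracle return these values whenever they are within tolerance, and the exact values otherwise.

Let $q$ be the reference softmax mass of the deleted decoys $Y\setminus Y_R$. Scarcity gives $\mathbb E\,q\le\beta$, so $\Pr[q>\tau/2]\le2\beta/\tau$. If $q\le\tau/2$, the deletion changes the loss by $-\ln(1-q)\le\tau$, and each gradient coordinate by at most $2q\le\tau$. Thus Lemma 1 holds with $2\beta/\tau$ in place of $\beta$. ■

## V. Comparison with Earlier Results

Our results are worst-case bounds, so we compare them with earlier theory and report no experiments.

### A. Comparison with Conditional Tradeoffs

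[3]–[5] obtained tradeoffs for specially built classes from cryptographic assumptions, and [6] obtained them from worst-case hardness of NP. [7] treated a natural problem, agnostic learning of halfspaces over sparse inputs, assuming that random 3CNF formulas are hard to refute. These results concern general computation, while ours concern an oracle model. Within that model we need neither an assumption nor label noise, and Eq.7 gives the whole curve.

[15] proposed trading data for time through weaker convex relaxations. Theorem 3 provides a converse for support constraints: enlarging the convex pieces is nearly the best possible use of extra data.

### B. Comparison with Oracle Lower Bounds

[16] proved a statistical query tradeoff for margin halfspaces with random label noise. [17] proved a multi-class lower bound for an oracle that optimizes over an unknown hypothesis class. In our setting the class is known and linear.

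Scarcity is a needle-in-a-haystack argument, in the spirit of the lower bounds for mixed-integer convex optimization in [18]. By itself it only makes the sparse target hard to find, and a learner could still predict with a dense vector. The new ingredient is concealment, which rules out every such shortcut.

## VI. Conclusion

Measured in inference calls, inverse time dependency is an intrinsic property of sparse separable multi-class learning with class-dependent features and a small margin. For fixed sparsity $s$, the optimal time falls like $N^{-(s-1)}$, up to logarithmic factors, until the sample size reaches the dimension. It then stays on a plateau. For other families of supports, covering numbers govern the curve to the accuracy of Eq.5.

## VII. Discussion & Future Work

Our lower bounds need instances whose classes are reached only through inference. With the block features of [2], the label vector reveals the whole instance, so the bounds do not apply there and do not explain those experiments. Our upper bounds count calls only. Centroids can be approximated in polynomial time [19], but the averaging learner in Theorem 2(b) enumerates its candidates.

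Three questions remain. The first is whether Eq.7 holds with polynomially many classes when $s\ge3$. The second is the curve for constraints not defined by supports, such as low rank. The third concerns dense predictors, where $\tilde O(D/\epsilon)$ examples suffice regardless of the margin [9] but the one-pass centroid learner uses $O(DL/\epsilon)$. We do not know whether the optimal time falls within that window.

## References

[1] S. Shalev-Shwartz and N. Srebro, "SVM optimization: Inverse dependence on training set size," in *ICML*, 2008.

[2] D. Chen, W. Chen, and Q. Yang, "Characterizing inverse time dependency in multi-class learning," in *ICDM*, 2011.

[3] S. Shalev-Shwartz, O. Shamir, and E. Tromer, "Using more data to speed-up training time," in *AISTATS*, 2012.

[4] S. Decatur, O. Goldreich, and D. Ron, "Computational sample complexity," *SIAM Journal on Computing*, 1999.

[5] R. Servedio, "Computational sample complexity and attribute-efficient learning," *Journal of Computer and System Sciences*, 2000.

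[6] G. Blanc, C. Koch, C. Strassle, and L.-Y. Tan, "Computational-statistical tradeoffs from NP-hardness," in *FOCS*, 2025.

[7] A. Daniely, N. Linial, and S. Shalev-Shwartz, "More data speeds up training time in learning halfspaces over sparse vectors," in *NIPS*, 2013.

[8] M. Collins, "Discriminative training methods for hidden Markov models: Theory and experiments with perceptron algorithms," in *EMNLP*, 2002.

[9] A. Daniely and S. Shalev-Shwartz, "Optimal learners for multiclass problems," in *COLT*, 2014.

[10] W. Maass and G. Turán, "How fast can a threshold gate learn?" in *Computational Learning Theory and Natural Learning Systems*, 1994.

[11] H. Buhrman, D. García-Soriano, and A. Matsliah, "Learning parities in the mistake-bound model," *Information Processing Letters*, 2010.

[12] N. Littlestone, "From on-line to batch learning," in *COLT*, 1989.

[13] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific Journal of Mathematics*, 1960.

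[14] L. Lovász, "On the ratio of optimal integral and fractional covers," *Discrete Mathematics*, 1975.

[15] V. Chandrasekaran and M. Jordan, "Computational and statistical tradeoffs via convex relaxation," *PNAS*, 2013.

[16] I. Diakonikolas, J. Diakonikolas, D. Kane, P. Wang, and N. Zarifis, "Information-computation tradeoffs for learning margin halfspaces with random classification noise," in *COLT*, 2023.

[17] C. Daskalakis and N. Golowich, "Is efficient PAC learning possible with an oracle that responds 'yes' or 'no'?" in *COLT*, 2024.

[18] A. Basu, H. Jiang, P. Kerger, and M. Molinaro, "Information complexity of mixed-integer convex optimization," in *IPCO*, 2023.

[19] D. Bertsimas and S. Vempala, "Solving convex programs by random walks," *Journal of the ACM*, 2004.
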